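# Action-Gap Phenomenon for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy policy of an inaccurate action-value estimate is often nearly optimal. Existing explanations assume that small action gaps are rare, and usually also that no policy can concentrate on them. We show that for almost every reward neither assumption is needed. Fix any transition kernel on a standard Borel state space, with $A$ actions and horizon $H=1/(1-\gamma)$, and any initial distribution. We construct $d=O(H^3\ln(2H)\ln A)$ reward features with the following property. If they are added to any bounded reward with Lebesgue-almost any weights, then the greedy policy of every estimate $\hat Q$ has performance loss $O(\|\hat Q-Q^*\|_\infty^2)$. For random weights the constant is explicit and does not depend on the state space. For $0<\zeta\le1$, the weights at which the exponent $1+\zeta$ fails have codimension at least $1-\zeta$. The exponent 2 and the codimension are optimal, and in general at least $\frac12(H-1)\ln A$ features are necessary. We also give $L_p$ bounds and apply them to approximate value iteration.

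## 1 Introduction

This paper shows that the action-gap phenomenon is a property of almost every discounted Markov decision process (MDP) with finitely many actions. The classical bound on the loss of a greedy policy is linear in the error $\varepsilon=\|\hat Q-Q^*\|_\infty$ (Singh and Yee [2]). Farahmand [1] improved it to $O(\varepsilon^{1+\zeta})$ for two actions under two hypotheses. The first, modeled on the low-noise condition of classification [3, 4], is that gaps in $(0,t]$ have probability $O(t^\zeta)$. The second is that a concentrability coefficient over all policies is finite. He left open how $\zeta$ depends on the kernel and the reward. We prove that for every kernel and almost every reward the loss is $O(\varepsilon^2)$, with neither hypothesis assumed.

To see why this is plausible, consider a one-step problem with two actions and add a bonus $\theta$ to the first. The difference of the two action values shifts by $\theta$ at every state. A distribution function is differentiable almost everywhere, so $\zeta=1$ for almost every $\theta$. In an MDP this argument breaks in three places. Later bonuses may cancel the present one. The distribution of visited states moves with $\theta$. And after one mistake, the greedy policy may enter a region that no optimal policy visits. We handle the first difficulty by coloring the state space, the second by the convexity of the optimal value in the reward, and the third by stopping at the first mistake.

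The closest work after [1] is that of Hu et al. [5]. They allow any finite number of actions and impose a margin condition on the occupancy measure of every candidate policy. They verify $\zeta=1$ under bounded-density conditions when $Q^*$ is linear, or when its action differences have a directional derivative bounded away from zero. They also suggest, as a heuristic, that $\zeta=1$ is generic. We prove that it is generic along optimal trajectories, and that it need not be in the all-policy form. Uehara et al. [6] use a soft margin under partial coverage, and Kolomeytsev [9] derives action-gap bounds for value learning. For continuous actions, fast rates follow from stability conditions (Duan and Wainwright [7]) or from growth, margin and concentrability conditions (Wang et al. [8]). In these works the regularity is assumed or derived from special structure.

Breaking ties by a random perturbation goes back to the isolation lemma [10]. It has been used for finite MDPs by Li et al. [11] and for games by Loff and Skomra [12]. These results spend one independent random variable on each state-action pair, and their gaps shrink as the number of states grows. Generic uniqueness of optimizers is known in related settings [13, 14]. Here the state space is arbitrary, the number of parameters is bounded, and the bound holds at all scales at once. Our notion of "almost every" is the prevalence of Hunt et al. [15].

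Theorem 1 is the main result. Theorem 2 shows in what respects it is sharp, and that it covers problems where the all-policy hypotheses of [1, 5] fail. Theorem 3 applies it to Approximate Value Iteration (AVI).

## 2 Notations

The state space $\mathcal X$ is standard Borel, the action set is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and $P$ is the transition kernel. We fix $0<\gamma<1$, $H=1/(1-\gamma)$ and an initial distribution $\rho$. Rewards and estimates $\hat Q$ are bounded measurable functions on $\mathcal X\times\mathcal A$.

A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. It induces a kernel $P^\pi$, an expectation $\mathbb E^\pi$ over trajectories $X_0\sim\rho,X_1,\dots$, and the occupancy measure $\rho^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\rho(P^\pi)^n$. We write $\tau(S)=\inf\{n\ge0:X_n\in S\}$ and set $\gamma^\infty=0$.

For a reward $f$, the functions $V_f^\pi$, $Q_f^\pi$ and $\mathrm{Adv}_f^\pi(x,a)=Q_f^\pi(x,a)-V_f^\pi(x)$ are linear in $f$. The optimal functions of the reward under discussion are $V^*$ and $Q^*$. Recall that $V^*$ also dominates the value of every history-dependent strategy. The *action gap* is $g(x,a)=V^*(x)-Q^*(x,a)\ge0$, and $\pi$ is optimal exactly when $g(x,\pi(x))=0$ for all $x$. The standard performance-difference identity reads

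$$\mathrm{Loss}(\pi;\rho)\triangleq\int(V^*-V^\pi)\,d\rho=\sum_{n\ge0}\gamma^n\,\mathbb E^\pi g(X_n,\pi(X_n)).\tag{1}$$

We use $\|Q\|_{p,\nu}=(\int\max_a|Q(x,a)|^p\,d\nu(x))^{1/p}$, which is within a factor $A^{1/p}$ of the action-averaged norm of [1].

Let $W(\varepsilon)$ be the supremum of the losses of greedy policies of estimates with $\|\hat Q-Q^*\|_\infty\le\varepsilon$. For $t>0$,

$$g(x,\pi(x))\le t\ \text{ for all }x\quad\Longrightarrow\quad W(t)\ge\mathrm{Loss}(\pi;\rho).\tag{2}$$

Indeed, adding $t$ to $Q^*(x,\pi(x))$ and subtracting $t$ from the other entries makes $\pi$ the only greedy policy.

Finally, let $\bar P(\cdot|x)=\frac1A\sum_aP(\cdot|x,a)$ and $\mu=\sum_{n\ge0}2^{-n-1}\rho\bar P^n$. Since $P^\pi\le A\bar P$, every policy almost surely avoids any given $\mu$-null set.

## 3 Generic Action-Gap Theorem

We first identify the regularity that is equivalent to a fast rate. We then prove that almost every reward has it. Define

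$$S_t=\{x:\ 0<g(x,a)\le t\text{ for some }a\},\qquad m(t)=\sup_{\pi\text{ optimal}}\mathbb E^\pi\gamma^{\tau(S_t)}.$$

**Condition A1 (Action-Gap along Optimal Trajectories).** The MDP satisfies A1 with exponent $\zeta\ge0$ if there is $c>0$ such that $m(t)\le c\,t^\zeta$ for all $t>0$.

The assumption of [1] is $\rho^*(S_t)\le c_gt^\zeta$ for a stationary distribution $\rho^*$. It implies A1 with $c=C^*c_g$, where $C^*$ is the concentrability coefficient

$$C(\rho,\rho^*)=\sup_\pi\sum_{n\ge0}\gamma^n\left\|\frac{d(\rho(P^\pi)^n)}{d\rho^*}\right\|_\infty$$

with the supremum restricted to optimal policies, provided $C^*<\infty$. The following preliminary result combines the margin argument of [1, 4] with the first-mistake coupling of imitation learning [16].

**Proposition 1.** *Under A1, every estimate $\hat Q$ and every greedy policy $\hat\pi$ of $\hat Q$ satisfy*

$$\mathrm{Loss}(\hat\pi;\rho)\le\begin{cases}Hc\,\big(2\|\hat Q-Q^*\|_\infty\big)^{1+\zeta},\\[4pt](2H)^{1-\frac1p}\,c^{\frac{p-1}{p+\zeta}}\Big(2^pH\|\hat Q-Q^*\|^p_{p,\rho^{\hat\pi}}\Big)^{\frac{1+\zeta}{p+\zeta}}&(1\le p<\infty).\end{cases}$$

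*Conversely, if $\zeta>0$ and $W(\varepsilon)\le c'\varepsilon^{1+\zeta}$ for all $\varepsilon>0$, then A1 holds with $c=2c'/(1-2^{-\zeta})$.*

*Proof.* Let $D(x)=2\max_a|\hat Q-Q^*|(x,a)$. Greediness gives $g(x,\hat\pi(x))\le D(x)$. Let $G=\{x:g(x,\hat\pi(x))>0\}$ and $\tau=\tau(G)$. Correcting $\hat\pi$ on $G$ yields an optimal policy whose states up to time $\tau$ have the same law. If $D(X_\tau)\le t$, then $\tau(S_t)\le\tau$. Hence, for every $t>0$,

$$\sum_n\gamma^n\mathbb P^{\hat\pi}(X_n\in G)\le H\,\mathbb E^{\hat\pi}\gamma^\tau\le H\Big(ct^\zeta+\mathbb E^{\hat\pi}\big[\gamma^\tau\mathbb I\{D(X_\tau)>t\}\big]\Big).\tag{3}$$

If the relevant error is zero, so is the loss by (1). Assume it is positive.

**$L_\infty$ result:** Take $t=\|D\|_\infty$. The last term of (3) vanishes, and each visit to $G$ costs at most $t$ in (1).

**$L_p$ result:** Put $Z=\sum_n\gamma^n\mathbb E^{\hat\pi}D(X_n)^p=2^pH\|\hat Q-Q^*\|_{p,\rho^{\hat\pi}}^p$. The last expectation in (3) is at most $Z/t^p$. Hölder's inequality in (1) gives

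$$\mathrm{Loss}(\hat\pi;\rho)\le Z^{1/p}\big[H(ct^\zeta+Zt^{-p})\big]^{1-1/p}.$$

Choose $t=(Z/c)^{1/(p+\zeta)}$.

**Converse:** Let $\pi$ be optimal, and let $U_s$ be the set of states having an action with gap in $(s/2,s]$. Switch $\pi$ to such an action on $U_s$. By (1) and (2), $\frac s2\mathbb E^\pi\gamma^{\tau(U_s)}\le W(s)\le c's^{1+\zeta}$. Since $S_t=\bigcup_{j\ge0}U_{2^{-j}t}$, we get $\mathbb E^\pi\gamma^{\tau(S_t)}\le\sum_j2c'(2^{-j}t)^\zeta$. $\square$

We now vary the reward. Given a reward $r$ and measurable features $\phi_1,\dots,\phi_d:\mathcal X\times\mathcal A\to[-1,1]$, put

$$r_\theta=r+\sum_{i=1}^d\theta_i\phi_i,\qquad\theta\in\mathbb R^d.$$

From here on $Q^*$, $g$, $S_t$, $m$, $W$ and the loss refer to $r_\theta$.

**Definition 1** (Separating Features). *The features are $\kappa$-separating, with $\kappa>0$, if there is a measurable set $\mathcal X_0$ with $\mu(\mathcal X_0)=1$ such that for every policy $\pi$, every $x\in\mathcal X_0$ and every $b\ne\pi(x)$,*

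$$\frac1d\sum_{i=1}^d\big|\mathrm{Adv}^\pi_{\phi_i}(x,b)\big|\ge\kappa.$$

This property does not involve $r$.

**Theorem 1** (Generic Action-Gap). *Let $(\mathcal X,\mathcal A,P,\gamma,\rho)$ be arbitrary.*

*(i) There are $\frac12$-separating features with values in $\{-1,1\}$ and $d=O(H^3\ln(2H)\ln A)$. The implied constant is absolute.*

*For any $\kappa$-separating features and any reward $r$, the following hold.*

*(ii) For $0<\zeta\le1$, the set $E_\zeta$ of those $\theta$ for which A1 fails with exponent $\zeta$ has $(d-1+\zeta)$-dimensional Hausdorff measure zero.*

*(iii) Let $\theta$ be uniform on $[-s,s]^d$ and $0<\delta<1$. With probability at least $1-\delta$, A1 holds with $\zeta=1$ and*

$$c=\frac{8H(1+2\ln(2d))}{\kappa^2s\delta}.$$

*In particular, for Lebesgue-almost every $\theta$ there is $c<\infty$ such that, simultaneously for all $\hat Q$ and all their greedy policies $\hat\pi$,*

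$$\mathrm{Loss}(\hat\pi;\rho)\le\begin{cases}4Hc\,\|\hat Q-Q^*\|_\infty^2,\\[4pt]8H^2c^{\frac{p-1}{p+1}}\,\|\hat Q-Q^*\|_{p,\rho^{\hat\pi}}^{\frac{2p}{p+1}}&(1\le p<\infty).\end{cases}\tag{4}$$

The proof uses two lemmas. The first colors the states so that a transition rarely preserves the color. For finite digraphs this is majority coloring (Knox and Šámal [17]). Measurable proper colorings of digraphs of bounded out-degree are due to Pelayo Gómez [18], and Bernshteyn et al. [19] obtain them from a random coloring. We need kernels that may have a nonatomic part, so we give a direct proof by resampling, in the spirit of Moser and Tardos [20].

**Lemma 1.** *Let $\Lambda$ be a nonnegative kernel on $\mathcal X$ with $\Lambda(x,\mathcal X)\le1$ and $\Lambda(x,\{x\})=0$ for all $x$. For every integer $k\ge1$ there is a measurable $\chi:\mathcal X\to\{1,\dots,k\}$ such that*

$$\Lambda\big(x,\{y:\chi(y)=\chi(x)\}\big)\le4/k\quad\text{for }\mu\text{-almost every }x.$$

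*Proof.* Take a refining sequence of finite measurable partitions that separates points, and let $C_n(x)$ be the cell of $x$ in the $n$th partition. Then $\Lambda(x,C_n(x))\downarrow0$. Give each cell $C$ of the $n$th partition a uniform color $\xi_{n,C}$, independently over $n$ and $C$.

Start from $\chi_0\equiv1$. Given $\chi_n$, define

$$\beta_n(x)=\Lambda\big(x,\{y:\chi_n(y)=\chi_n(x)\}\big),\qquad F_n=\{x:\beta_n(x)>4/k,\ \Lambda(x,C_n(x))\le1/k\}.$$

Set $\chi_{n+1}(x)=\xi_{n,C_n(x)}$ on $F_n$, and $\chi_{n+1}=\chi_n$ elsewhere. Each stage involves finitely many finite-valued random variables, so these objects are jointly measurable in the state and the randomness.

Given the earlier stages, the probability that $\chi_{n+1}(x)=\chi_{n+1}(y)$ is at most

$$\mathbb I\{x\notin F_n,\ \chi_n(x)=\chi_n(y)\}+\frac{\mathbb I\{x\in F_n\}+\mathbb I\{y\in F_n\}}k+\mathbb I\{x\in F_n,\ y\in C_n(x)\}.$$

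Indeed, if at least one of the two points is recolored, the probability is $1/k$ unless both are recolored and share a cell.

Let $q_n(x)=\mathbb P(x\in F_n)$. Integrate the bound against $\Lambda(x,dy)$, take expectations, and use both inequalities that define $F_n$:

$$\mathbb E\beta_{n+1}(x)\le\mathbb E\beta_n(x)-\frac4kq_n(x)+\frac{q_n(x)+(\Lambda q_n)(x)}k+\frac{q_n(x)}k.$$

Sum over $n<N$ and put $R_N=\sum_{n<N}q_n\le N$. As $0\le\beta_n\le1$, we obtain $2R_N(x)\le k+\sup R_N$. Hence $\sup R_N\le k$ for all $N$. So each fixed $x$ almost surely lies in only finitely many $F_n$, and its color is eventually constant.

Let $\chi=\liminf_n\chi_n$ and fix $x$. By Fubini's theorem, almost surely the color of $\Lambda(x,\cdot)$-almost every $y$ is also eventually constant. Dominated convergence gives $\beta_n(x)\to\Lambda(x,\{y:\chi(y)=\chi(x)\})$. For large $n$ we have $x\notin F_n$ and $\Lambda(x,C_n(x))\le1/k$, and therefore $\beta_n(x)\le4/k$. Thus the claimed inequality holds almost surely at each fixed $x$. A second use of Fubini's theorem gives a realization for which it holds $\mu$-almost everywhere. $\square$

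The second lemma says that small gaps create curvature in the optimal value. Define

$$J(\theta)=\sup_\pi\int V^\pi_{r_\theta}\,d\rho,\qquad\Delta_\theta(h)=J(\theta+h)+J(\theta-h)-2J(\theta).$$

The function $J$ is a supremum of affine functions, so it is convex. It is $H$-Lipschitz in each coordinate. Let $\mathbf e_i$ denote the coordinate vectors.

**Lemma 2.** *For $\kappa$-separating features, every $\theta$ and every $t>0$,*

$$m(t)\le\frac1{td}\sum_{i=1}^d\Delta_\theta(u\mathbf e_i),\qquad u=2t/\kappa.$$

*Proof.* Let $\pi$ be any optimal policy for $r_\theta$, and let $\tau=\tau(S_t)$. For $x\in S_t$, let $b(x)$ be the first action with $0<g(x,b(x))\le t$. Then $b(x)\ne\pi(x)$. Put $\psi_i(x)=\mathrm{Adv}^\pi_{\phi_i}(x,b(x))$. By linearity,

$$\alpha_h(x)\triangleq\mathrm{Adv}^\pi_{r_{\theta+h}}(x,b(x))=-g(x,b(x))+\langle h,\psi(x)\rangle.$$

Consider the strategy that always follows $\pi$, except that at time $\tau$ it plays $b(X_\tau)$ if $\alpha_h(X_\tau)>0$. Evaluating it under $r_{\theta+h}$ by the Markov property at $\tau$ gives

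$$J(\theta+h)\ge\int V^\pi_{r_{\theta+h}}\,d\rho+\mathbb E^\pi\big[\gamma^\tau\alpha_h(X_\tau)_+\big].$$

Add these inequalities for $h=u\mathbf e_i$ and $h=-u\mathbf e_i$. The two integrals sum to $2J(\theta)$, and the two positive parts sum to at least $u|\psi_i|-t$. Therefore

$$\Delta_\theta(u\mathbf e_i)\ge\mathbb E^\pi\big[\gamma^\tau(u|\psi_i(X_\tau)|-t)\big].$$

On $\{\tau<\infty\}$ we have $X_\tau\in\mathcal X_0$ almost surely. The average of the right side over $i$ is thus at least $(u\kappa-t)\mathbb E^\pi\gamma^\tau=t\,\mathbb E^\pi\gamma^\tau$. The left side does not depend on $\pi$, so we may take the supremum over optimal policies. $\square$

*Proof of Theorem 1.* **Part (i):** Put

$$n_0=\lceil H\ln(8H)\rceil,\qquad k=32n_0A^{n_0},\qquad d=\lceil256H^2\ln(kA)\rceil.$$

Then $d$ has the stated order, and $\sum_{n>n_0}\gamma^n\le He^{-n_0/H}\le1/8$.

Let $\Lambda(x,\cdot)$ be the restriction of $\frac1{n_0}\sum_{n=1}^{n_0}\bar P^n(\cdot|x)$ to $\mathcal X\setminus\{x\}$. This is a kernel because the diagonal of $\mathcal X\times\mathcal X$ is measurable. Let $\chi$ be the coloring of Lemma 1, and let $\mathcal X_0$ be the set where its conclusion holds. Since $(P^\pi)^n\le A^n\bar P^n$, for every $\pi$ and every $x\in\mathcal X_0$,

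$$\sum_{n\ge0}\gamma^n(P^\pi)^n\big(\{y\ne x:\chi(y)=\chi(x)\}\,\big|\,x\big)\le n_0A^{n_0}\frac4k+\frac18=\frac14.\tag{5}$$

Next choose vectors $v_{j,a}\in\{-1,1\}^d$, one for each color $j$ and action $a$, whose pairwise inner products are at most $d/(8H)$ in absolute value. Such vectors exist. For independent random signs, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-d/(128H^2)}\le2(kA)^{-2}$, and there are fewer than $(kA)^2/2$ pairs. Define $\phi(x,a)=v_{\chi(x),a}$.

Fix $\pi$, $x\in\mathcal X_0$ and $b\ne\pi(x)$. The reward $f=\frac1d\sum_i\phi_i(x,b)\,\phi_i$ decomposes as $f_0+f_1$, where

$$f_0(y,a)=\mathbb I\{\chi(y)=\chi(x),\ a=b\},\qquad\|f_1\|_\infty\le\frac1{8H}.$$

Since $f_0\ge0$ and $f_0(x,b)=1$, we have $Q^\pi_{f_0}(x,b)\ge1$. The policy $\pi$ collects nothing from $f_0$ at $x$ itself, because $\pi(x)\ne b$. So (5) gives $V^\pi_{f_0}(x)\le1/4$. Also $|\mathrm{Adv}^\pi_{f_1}|\le2H\|f_1\|_\infty\le1/4$. Hence

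$$\frac1d\sum_i\big|\mathrm{Adv}^\pi_{\phi_i}(x,b)\big|\ge\mathrm{Adv}_f^\pi(x,b)\ge\frac12.$$

**Part (ii):** As $J$ is convex, its distributional Laplacian is a nonnegative Radon measure $\nu$. By the density theorem for Radon measures [21, Theorem 6.9], all $\theta$ outside a set of $(d-1+\zeta)$-dimensional Hausdorff measure zero satisfy

$$\nu(B(\theta,v))=O(v^{d-1+\zeta})\qquad(v\downarrow0).$$

Fix such a $\theta$. Let $\bar J(R)$ be the mean of $J$ on the sphere of radius $R$ about $\theta$, and let $\omega$ be the area of the unit sphere. Jensen's formula states that

$$\bar J(R)-J(\theta)=\int_0^R\frac{\nu(B(\theta,v))}{\omega v^{d-1}}\,dv.$$

(For smooth $J$ this is the divergence theorem. In general, mollify, apply it between two positive radii, and let the inner radius tend to zero.) The right side is $O(R^{1+\zeta})$. So the mean of $\Delta_\theta$ over $B(0,2u)$ is $O(u^{1+\zeta})$.

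The function $\Delta_\theta$ is convex, so $\Delta_\theta(u\mathbf e_i)$ is at most its mean over $B(u\mathbf e_i,u)$. It is nonnegative, so this mean is at most $2^d$ times its mean over $B(0,2u)$. Lemma 2 now gives $m(t)=O(t^\zeta)$ as $t\downarrow0$. Since $m\le1$, A1 holds.

**Part (iii):** Let $M_i(\theta)=\sup_{u>0}\Delta_\theta(u\mathbf e_i)/u^2$ and $\bar M=\frac1d\sum_iM_i$. These functions are lower semicontinuous, hence measurable. By Lemma 2,

$$m(t)\le4\kappa^{-2}\bar M(\theta)\,t\qquad\text{for all }t>0.\tag{6}$$

Freeze all coordinates but the $i$th. The second derivative of $J$ along this line is a nonnegative measure $\nu_i$ of mass at most $2H$, and

$$\Delta_\theta(u\mathbf e_i)=\int_0^u\nu_i\big((\theta_i-v,\theta_i+v)\big)\,dv\le u^2\sup_{v>0}\frac{\nu_i((\theta_i-v,\theta_i+v))}{2v}.$$

The Hardy–Littlewood inequality on the line says that the last supremum exceeds $\lambda$ on a set of length at most $2\nu_i(\mathbb R)/\lambda$. Thus $\mathbb P(M_i>\lambda)\le a/\lambda$ with $a=2H/s$.

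We average these bounds by truncation, as in Stein and Weiss [22]. Let $Y_i=(\min\{M_i,d\lambda\}-\lambda/2)_+$. Then $\mathbb EY_i\le\int_{\lambda/2}^{d\lambda}a\,dv/v=a\ln(2d)$. If $\bar M>\lambda$, then either some $M_i>d\lambda$ or $\frac1d\sum_iY_i>\lambda/2$. The union bound and Markov's inequality give

$$\mathbb P(\bar M>\lambda)\le\frac a\lambda\big(1+2\ln(2d)\big).$$

Choose $\lambda$ so that the right side equals $\delta$, and apply (6).

Finally, (4) follows from (ii) with $\zeta=1$ and Proposition 1, using $(2H)^{1-1/p}(2^pH)^{2/(p+1)}\le8H^2$. $\square$

To read the theorem quantitatively, use the features of (i) and $s=\sigma/d$. The reward then changes by at most $\sigma$ at every state-action pair. With probability at least $1-\delta$, every $\hat Q$ satisfies

$$\mathrm{Loss}(\hat\pi;\rho)\le\frac{128H^2d\,(1+2\ln(2d))}{\sigma\delta}\,\|\hat Q-Q^*\|_\infty^2.$$

Neither the constant nor the number of random parameters depends on $\mathcal X$, $P$, $\rho$ or $r$. The loss here is that of the perturbed problem. The theorem says that problems with slow rates are rare, and it does not improve the rate for a fixed exceptional reward.

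The features in (i) are in general only measurable. When transitions are spread out, polynomials suffice, so the theorem also applies within spaces of smooth rewards.

**Proposition 2.** *Let $\mathcal X\subseteq[0,1]^\ell$. Suppose that for some $\eta>0$ every $P(\cdot|x,a)$ gives mass at most $1/(4H)$ to every Euclidean ball of radius $\eta$. Let $N=\lceil\ell\eta^{-2}\ln(4H)\rceil$. Then the features $(y,a)\mapsto y^\alpha\,\mathbb I\{a=a'\}$, with $|\alpha|\le2N$ and $a'\in\mathcal A$, are $\kappa$-separating for some $\kappa>0$.*

*Proof.* Given $\pi$, $x$ and $b\ne\pi(x)$, let $f(y,a)=(1-|y-x|^2/\ell)^N\,\mathbb I\{a=b\}$. Then $0\le f\le1$, $f(x,b)=1$, and $f\le1/(4H)$ outside the ball of radius $\eta$ about $x$. So $Q_f^\pi(x,b)\ge1$ and $V_f^\pi(x)\le\sum_{n\ge1}\gamma^n/(2H)\le1/2$. The coefficients of $f$ in the given features are bounded by some $B$, uniformly in $x$. By linearity, $\kappa=1/(2Bd)$ works. $\square$

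## 4 Sharpness of the Generic Action-Gap Theorem

We use two examples. Put $w_n=1/(n(n+1))$ for $n\ge1$.

The *interval problem* has $\mathcal X=[0,1]$, two actions, uniform $\rho$, and $P(\cdot|x,a)=\rho$. Its gap is $|r_\theta(x,1)-r_\theta(x,2)|$. It already shows that exceptional rewards exist. If the gap is $e^{-1/x}$, then $m(t)\ge1/\ln(1/t)$ for small $t$, and by Proposition 1 no exponent above 1 is valid.

The *tree problem* is the disjoint union of the complete $A$-ary trees of depths $n=1,2,\dots$. Action $a$ leads to the $a$th child, leaves are absorbing, and $\rho$ gives mass $w_n$ to the root of the $n$th tree.

**Theorem 2** (Sharpness). *In (a), (c) and (d), let $\phi_1,\dots,\phi_d$ be any features with values in $[-1,1]$, and let $\Theta=[-1,1]^d$.*

*(a) In the interval problem there is a reward $r$ such that, for every $\theta\in\Theta$, neither bound in (4) holds with a larger exponent, whatever the constant.*

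*(b) In the interval problem, for $0<\zeta'<\zeta\le1$, there are a single separating feature and a reward for which $E_\zeta$ has Hausdorff dimension at least $\zeta'$.*

*(c) In the tree problem, if $d<\frac{\ln A}{2\ln(1/\gamma)}$, there is a reward $r$ such that $\sup_{\varepsilon>0} W(\varepsilon)/\varepsilon^2=\infty$ for every $\theta\in\Theta$.*

*(d) In the tree problem with $\gamma A>1$, we have $C(\rho,\nu)=\infty$ for every probability measure $\nu$. Moreover, there is a reward $r$ such that, for almost every $\theta\in\Theta$, the all-policy margin condition $\sup_\pi\rho^\pi(S_t)=O(t^\zeta)$ fails for every $\zeta>\ln(1/\gamma)/\ln A$.*

*Proof.* **Part (a):** Let $f_\theta(x)=\langle\theta,\phi(x,1)-\phi(x,2)\rangle$, so that $|f_\theta|\le2d$, and let $L=2d+2$. Split $[0,1]$ into sets $I_n$ of measure $w_n$. By discretizing the range of $\phi$, split $I_n$ into finitely many pieces on each of which every $f_\theta$, $\theta\in\Theta$, oscillates by at most $2^{-n}$. Set $r(\cdot,2)=0$. As $\rho$ is nonatomic, we may choose $r(\cdot,1)$ with values in $[-L,L]$ and uniformly distributed conditionally on each piece of positive measure.

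Fix $\theta\in\Theta$ and a point $x_0$ in a piece of $I_n$. On a fraction $2^{-n}/(2L)$ of this piece, $r(x,1)+f_\theta(x_0)\in[2\cdot2^{-n},3\cdot2^{-n}]$. There action 1 is optimal, with gap in $[2^{-n},4\cdot2^{-n}]$. Taking the union over pieces gives a set $G_n$ of measure $w_n2^{-n}/(2L)$.

Obtain $\hat Q$ from $Q^*$ by raising action 2 and lowering action 1 by $4\cdot2^{-n}$ on $G_n$ only. Then

$$\mathrm{Loss}(\hat\pi;\rho)\ge2^{-n(2+o(1))},\quad\|\hat Q-Q^*\|_\infty=2^{2-n},\quad\|\hat Q-Q^*\|_{p,\rho^{\hat\pi}}=2^{-n(1+1/p+o(1))}.$$

Let $n\to\infty$.

**Part (b):** The feature $\mathbb I\{a=1\}$ is 1-separating. Let $r(\cdot,2)=0$, and let $r(\cdot,1)$ be distributed according to the natural measure on a central Cantor set $\mathcal C$ of dimension $\zeta'$. This measure is nonatomic, and it gives mass at least a constant times $t^{\zeta'}$ to intervals of radius $t\le1$ centered in $\mathcal C$. Since $m(t)\ge\rho(S_t)$, we get $-\mathcal C\subseteq E_\zeta$.

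**Part (c):** The hypothesis says that $\gamma^2A^{1/d}>1$. To each leaf of the $n$th tree associate the route that goes to it from the root and then plays action 1 forever. The discounted feature sums of these $A^n$ routes lie in $[-H,H]^d$. Divide each side of this cube into $\lceil A^{n/d}\rceil-1\ge A^{n/d}/2$ equal parts. There are fewer than $A^n$ cells, so two routes have sums $\Phi,\Phi'$ with

$$\|\Phi-\Phi'\|_1\le\eta_n\triangleq4dHA^{-n/d}.$$

Suppose they part at the node $x$ of depth $j<n$, where they take actions $a$ and $a'$ respectively.

Set $r(x,a')=-2\eta_n\gamma^{-j}$. Set $r=0$ on all other state-action pairs of the two routes, and $r=-2dH-1$ on the rest of the tree. Doing this for all $n$ gives a bounded reward, because $\gamma A^{1/d}>1$.

Let $\theta\in\Theta$. From any state on the routes one can stay on them and earn at least $-dH$, while leaving earns at most $-dH-1$. So optimal policies stay on the routes, and

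$$g(x,a')=\gamma^{-j}\big(2\eta_n+\langle\theta,\Phi-\Phi'\rangle\big)\in[\eta_n\gamma^{-j},\,3\eta_n\gamma^{-j}].$$

A policy that is optimal except for playing $a'$ at $x$ loses at least $w_n\eta_n$. With $\varepsilon_n=3\eta_n\gamma^{-n}$, (2) gives

$$\frac{W(\varepsilon_n)}{\varepsilon_n^2}\ge\frac{w_n(\gamma^2A^{1/d})^n}{36dH}\longrightarrow\infty.$$

**Part (d):** Some leaf of the $n$th tree has $\nu$-mass at most $A^{-n}$. A policy heading for it shows that $C(\rho,\nu)\ge w_n(\gamma A)^n$, which tends to infinity.

For the second claim let $L=2d+1$. Draw $r(x,1)$ uniformly from $[-L,L]$, independently at each leaf, and set all other rewards to zero. At a leaf, $g(x,a)=\max_{a'}r_\theta(x,a')-r_\theta(x,a)$. So for fixed $\theta\in\Theta$ and $t\le1$, the events $\{0<g(x,1)\le t\}$ are independent over leaves and have probability $t/(2L)$.

Take $t_n=n^2A^{-n}$. For large $n$, the probability that no leaf of the $n$th tree lies in $S_{t_n}$ is at most $e^{-n^2/(2L)}$. By the Borel–Cantelli lemma and Fubini's theorem, there is a realization of $r$ such that, for almost every $\theta\in\Theta$, all sufficiently deep trees have such a leaf. A policy heading for it has $\rho^\pi(S_{t_n})\ge w_n\gamma^n$. This is not $O(t_n^\zeta)$ when $\gamma A^\zeta>1$. $\square$

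Since $\ln(1/\gamma)\le1/(H-1)$, part (c) shows that $\frac12(H-1)\ln A$ features are necessary. In particular, for fixed $\gamma$ the logarithmic dependence on $A$ in Theorem 1 is optimal.

Part (d) separates Theorem 1 from the earlier bounds. Take the tree problem with $A=2$ and $\gamma=0.95$, the features of Theorem 1(i), and the reward of (d). Theorem 1 of [1] does not apply. For almost every $\theta\in\Theta$, the margin condition of [5] over all policies yields an exponent below $1.08$, whereas (4) yields the exponent 2.

## 5 Application of the Generic Action-Gap Theorem in Approximate Value Iteration

Let $(T^*Q)(x,a)=r_\theta(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a)$. An AVI algorithm produces estimates $\hat Q_0,\dots,\hat Q_K$ with errors $\varepsilon_k=T^*\hat Q_k-\hat Q_{k+1}$. Following Munos [23], we consider all reachable distributions. For $1\le p<\infty$, let $\|Q\|_{(p)}$ be the supremum of $\|Q\|_{p,\nu}$ over all $\nu=\rho P^{\pi_1}\cdots P^{\pi_n}$ with $n\ge0$. Let $\|Q\|_{(\infty)}=\|Q\|_\infty$, and read $2p/(p+1)$ as 2 when $p=\infty$.

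**Theorem 3** (Error Propagation for AVI). *Take any separating features and any reward $r$. For almost every $\theta$ there is $c'<\infty$ such that for all $1\le p\le\infty$, all $K\ge1$, all sequences $(\hat Q_k)_{k=0}^K$ and every greedy policy $\hat\pi_K$ of $\hat Q_K$,*

$$\mathrm{Loss}(\hat\pi_K;\rho)\le c'\left[\sum_{k=0}^{K-1}\gamma^{K-1-k}\|\varepsilon_k\|_{(p)}+\gamma^K\|\hat Q_0-Q^*\|_{(p)}\right]^{\frac{2p}{p+1}}.$$

*Proof.* Let $D_k(x)=\max_a|\hat Q_k-Q^*|(x,a)$, and let $\pi(x)$ maximize $\int D_k(y)\,P(dy|x,a)$ over $a$. Then

$$D_{k+1}\le\gamma P^\pi D_k+\max_a|\varepsilon_k(\cdot,a)|.$$

Jensen's inequality gives $\int(P^\pi D_k)^p\,d\nu\le\int D_k^p\,d(\nu P^\pi)$, and $\nu P^\pi$ is reachable whenever $\nu$ is. Hence

$$\|\hat Q_{k+1}-Q^*\|_{(p)}\le\gamma\|\hat Q_k-Q^*\|_{(p)}+\|\varepsilon_k\|_{(p)},$$

which also holds for $p=\infty$. By induction, $\|\hat Q_K-Q^*\|_{(p)}$ is at most the bracket. The measure $\rho^{\hat\pi_K}$ is a mixture of reachable distributions, so (4) gives the claim with $c'=8H^2\max\{1,c\}$. $\square$

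For exact value iteration this gives a loss of $O(\gamma^{2K})$ for every kernel and almost every reward, compared with the classical $O(\gamma^K)$. It is close to the decay of about $\gamma^{1.85K}$ observed in the chain-walk experiment of [1].

## 6 Conclusion

We proved that the loss of a greedy policy is at most quadratic in the action-value error for every transition kernel and almost every reward, without assuming a margin or concentrability. This gives the action-gap exponent a geometric meaning: the rewards at which exponent $\zeta\le1$ fails have codimension at least $1-\zeta$. In general, no exponent $\zeta>1$ holds almost everywhere.

Several questions remain open. The least number of features lies between the orders $H\ln A$ and $H^3\ln H\ln A$ for large $H$, and we have not determined it. We do not claim that the power of $H$ in our constants is optimal. It would also be useful to know whether an analogous statement holds for continuous actions, or when the kernel is perturbed instead of the reward.
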